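# Damping of successive peaks of the event probability under absolute refractoriness: sharp bounds, and monotonicity in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A dead time after each random event makes the event probability oscillate before it settles. Let $D_m$ be the ratio of its $m$-th peak to the preceding one. Paraskevov and Minkin calculated $D_2$ and $D_3$ and observed that they hardly depend on the parameters. We ask what governs the whole sequence. For the Bernoulli scheme with a constant refractory period, we prove the sharp bounds $D_2>1/e$ and $D_m>1-1/m$ for $m\ge3$. For the Poisson process with a constant dead time, $D_m$ strictly increases with $m$ and strictly decreases with the load, i.e., the product of the input rate and the dead time. The growth with $m$ persists, for as many peaks as exist, when the dead time is followed by finitely many exponential recovery stages. It can fail in discrete time, and for general log-concave recovery.

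## 1. Introduction

A neuron that has fired, or a detector that has registered a particle, remains inactive for some time. An ensemble of such units started together therefore produces a train of fading peaks of activity. Renewal theory gives this train as an explicit sum [1–4], but the sum says little about the peak heights. The position of a peak is a root of a polynomial whose degree grows with the peak number.

Paraskevov and Minkin [5] solved the linear and quadratic cases for the Bernoulli scheme. In two examples with very different parameters, they found damping coefficients $D_2\approx0.39,\ 0.37$ and $D_3\approx0.74,\ 0.75$. These numbers raise a question about all the peaks. How strong can the damping of the $m$-th peak be, and is it ordered with respect to $m$ and to the parameters?

In this paper, we answer this question without locating the peaks. For the Bernoulli scheme, we find the exact infimum of every $D_m$. For the Poisson process with dead time, we show that $D_m$ is strictly monotone both in $m$ and in the load. Monotonicity in $m$ is also proved for a relative refractory period made of finitely many exponential stages.

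## 2. Model description and problem statement

In the Bernoulli scheme, a ready neuron spikes at each step with probability $p\in(0,1)$, and is then silent for $n_{ref}\ge1$ steps. Initially it is ready. Put $q=1-p$ and $N=n_{ref}+1$, and write the spike probability at step $t+1$ as $pu_t$. Then [5]

$$u_t=qu_{t-1}+pu_{t-N}\quad(t\ge1),\qquad u_0=1,\qquad u_t=0\quad(t<0).\tag{1}$$

Equivalently,

$$u_t=\sum_{0\le k\le t/N}\pi_k(t-kN),\qquad \pi_k(i)=\binom{i+k}{k}p^kq^i.\tag{2}$$

In continuous time, each spike is followed by a dead time $\tau>0$. The neuron then passes through $s\ge1$ independent exponential stages with rates $\lambda_1,\dots,\lambda_s>0$, and spikes on leaving the last one. It starts in stage 1. The probability fluxes $y_i(t)$ out of the stages obey

$$y_i'=\lambda_i(y_{i-1}-y_i)\quad(1\le i\le s),\qquad y_0(t)=y_s(t-\tau),\tag{3}$$

with $y_s=0$ for $t<0$, $y_1(0)=\lambda_1$, and $y_i(0)=0$ for $i\ge2$. The spike density is $h=y_s$. The case $s=1$ is the Poisson process with dead time, and $a=\lambda_1\tau$ is its *load*.

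In discrete time, a peak is a local maximum, with a flat top counted once. In continuous time, it is a strict local maximum on $[0,\infty)$. A maximum at $t=0$ counts as a peak. Denote the successive peak heights of $u$, or of $h$, by $H_0,H_1,\dots$. The damping coefficient of the $m$-th peak is

$$D_m=H_{m-1}/H_{m-2},\qquad m\ge2.\tag{4}$$

We prove the following three statements.

**(A)** *In the Bernoulli scheme there are infinitely many peaks. For all $p\in(0,1)$ and $n_{ref}\ge1$,*

$$\frac1e<D_2<1,\qquad 1-\frac1m<D_m<1\quad(m\ge3).\tag{5}$$

*Each lower bound is the exact infimum over $p$ and $n_{ref}$.*

**(B)** *In model (3), for any $s$, $\tau>0$ and positive rates, the coefficients of all the existing peaks satisfy*

$$D_2<D_3<D_4<\dots<1.\tag{6}$$

**(C)** *For $s=1$ there are infinitely many peaks, and $dD_m/da<0$ for all $m\ge2$ and $a>0$. As $a$ runs from $0$ to $\infty$, $D_m$ decreases from $1$ to $D_m^\infty$, where*

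$$D_2^\infty=\frac1e,\qquad D_m^\infty=\frac1e\Big(1+\frac1{m-2}\Big)^{m-2}\quad(m\ge3).\tag{7}$$

## 3. Derivation of the sharp bounds for the Bernoulli scheme

**Arrangement of the peaks.** By Eq. (1), the increments $d_t=u_t-u_{t-1}$ satisfy, for $t\ge2$,

$$d_t=qd_{t-1}+pd_{t-N},\qquad d_t=-p(d_{t-1}+\dots+d_{t-N+1}).\tag{8}$$

Call a maximal run of integers with $d_t>0$ an *ascent*. By the second formula, every ascent is finite. If $d_t\le0$ for all large $t$, the same formula forces $d_t=0$ for all large $t$. The first formula, run backwards, then gives $d_0=0$, which is false. So there are infinitely many ascents $A_j=[b_j,t_j]$, $j\ge0$, with $A_0=\{0\}$ and $b_1=N$.

For $j\ge1$, the first formula in (8) gives $d_{b_j-N}>0$ and $d_{t_j+1-N}<0$. Hence the points $b_1-N<b_2-N<\cdots$ lie in distinct ascents. Since $b_j-N<b_j$, it follows that

$$b_j-N\in A_{j-1},\qquad t_{j-1}<t_j+1-N<b_j.\tag{9}$$

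In particular, $b_j\ge jN$, and a strict descent separates consecutive ascents. Thus the peaks are exactly the points $t_j$, and $H_j=u_{t_j}$.

As $u_{t_j}>u_{t_j-1}$, Eq. (1) implies $H_j<u_{t_j-N}$. By (9), $u_{t_j-N}\le H_{j-1}$. The peaks therefore strictly decrease, and

$$H_j=\max_{t\ge b_j}u_t.\tag{10}$$

**A bound on the sharpness of a peak.** For $t\ge N$ define $r_t=qu_{t-1}/(pu_{t-N})>0$. Then

$$u_t=pu_{t-N}(1+r_t)=qu_{t-1}(1+1/r_t),\tag{11}$$

and $d_t>0$ exactly when $r_t<q/p$. For $t>N$ put $\kappa_t=1-(r_t-r_{t-1})$. Formula (11) gives $1+r_{t-1}=r_tu_{t-N}/(qu_{t-N-1})$, whence

$$\kappa_t=0\quad(N<t<2N),\qquad \kappa_t=r_t/r_{t-N}\quad(t\ge2N).\tag{12}$$

Substituting (12) into $r_t-r_{t-1}=1-\kappa_t$ gives, for $t>2N$,

$$\kappa_t=\frac{1+\kappa_{t-1}r_{t-N-1}}{1+r_{t-N}}=\frac{1+\kappa_{t-1}r_{t-N-1}}{2-\kappa_{t-N}+r_{t-N-1}}.\tag{13}$$

We claim that, for every $j\ge1$,

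$$\kappa_t\ge1-1/j\qquad(t\ge b_j,\ t>N).\tag{14}$$

For $j=1$ this follows from (12). Let $j\ge2$ and assume the claim for $j-1$. Since $r_{b_j}<q/p\le r_{b_j-1}$, one has $\kappa_{b_j}>1$. For $t>b_j$, formula (9) gives $t-N>b_{j-1}$, so $2-\kappa_{t-N}\le j/(j-1)$. By (13), $\kappa_{t-1}\ge(j-1)/j$ then implies $\kappa_t\ge(j-1)/j$. This proves (14).

**Comparison of adjacent peaks.** Fix $j\ge1$ and put $t=t_j$, $x=jr_t$. By (14), $r_{t+l}\le(x+l)/j$ for $l\ge0$. Since $r_t<q/p\le r_{t+1}$, one can write

$$x=jq/p-1+\varphi,\qquad0\le\varphi<1.$$

Formula (11) gives

$$\frac{u_{t+l}}{u_t}\ge\Pi_l:=\prod_{i=1}^{l}q\,\frac{x+i+j}{x+i}.$$

Also $t+N\ge b_{j+1}$ by (9), so $r_{t+N}=\kappa_{t+N}r_t\ge x/(j+1)$. Consequently,

$$\frac{u_{t+N+l}}{u_t}\ge G_l:=p\,\frac{x+l+j+1}{j+1}\,\Pi_l.\tag{15}$$

Indeed, the case $l=0$ follows from (11), and the rest from (1) and the identity $G_l=qG_{l-1}+p\Pi_l$. By (10), $D_{j+2}\ge G_l$ for every $l\ge0$.

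Since $G_0>p$, the required bound $D_{j+2}>(j+1)/(j+2)$ holds if $q\le1/(j+2)$. Assume now that $q>1/(j+2)$. Put

$$\delta=p/q,\qquad \sigma_l=\delta(l-1+\varphi),\qquad \sigma=\sigma_1,\qquad f(z)=\frac{\max(1-z,0)}{j+z}.$$

Direct substitution gives

$$G_0=\frac{j+q\sigma}{j+1},\qquad \frac{G_l}{G_{l-1}}=1+p\,\frac{1-\sigma_l}{j+\sigma_l}.$$

Taking all the factors with $\sigma_l<1$, one obtains

$$D_{j+2}\ge\frac{j}{j+1}(1+S),\qquad S=\frac{q\sigma}{j}+p\sum_{l\ge1}f(\sigma_l).\tag{16}$$

It remains to show that $S>K:=1/[j(j+2)]$.

*Let $j\ge2$.* Keeping one term of the sum gives $S\ge\min\{q/j,\ p/(j+1)\}$. This exceeds $K$ if $p>(j+1)K$. Otherwise $q\ge(j^2+j-1)K$. The quantity $S/q$ is the left Riemann sum of the nonincreasing function $f$ with nodes $0,\sigma_1,\sigma_2,\dots$. Hence

$$S\ge q\int_0^1\frac{1-z}{j+z}\,dz\ge\frac{q}{2j+2/3}\ge\frac{j^2+j-1}{2j+2/3}\,K>K.$$

The second step is Jensen's inequality for the density $2(1-z)$.

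*Let $j=1$*, so that $K=1/3$ and $p<2/3$. If $p>1/3$, one term again suffices:

$$S\ge q(1+\sigma)+\frac{2p}{1+\sigma}-1\ge2\sqrt{2pq}-1>\frac13.$$

If $p\le1/3$, then $\sigma<\delta\le1/2$. The function $f$ is convex, so the trapezoidal rule overestimates its integral $2\ln2-1>1/3$. This gives

$$\frac Sq>\frac13+\frac\sigma2\big(1-f(\sigma)\big)+\frac\delta2f(\sigma)=\frac{1+\delta}3+\frac{6\sigma^2-5\delta\sigma+\delta}{6(1+\sigma)}.$$

The last numerator has negative discriminant $25\delta^2-24\delta$, and $1+\delta=1/q$. Thus $S>1/3$, and (5) is proved for $m\ge3$.

For $m=2$, take $n=\lfloor1/p\rfloor$. The function $np(1-p)^{n-1}$ increases for $p\le1/n$. By (2) and (10),

$$D_2\ge npq^{n-1}\ge\Big(\frac n{n+1}\Big)^n>\frac1e.$$

**Sharpness.** Fix $p$ and $j$, and let $N\to\infty$. By (2), $u_{kN+i}-\pi_k(i)\to0$ uniformly in $0\le i<N$, for each $k\le j$. So, for large $N$, the maximum of $u$ on each of these $j+1$ blocks is attained at a peak. Since $t_{j+1}\ge(j+1)N$, these peaks are $t_0,\dots,t_j$. Hence

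$$H_j\to\max_i\pi_j(i).\tag{17}$$

For $p=1-1/m$ and $j\le m-1$, one has $\pi_j(i+1)/\pi_j(i)\le(j+1)q\le1$. The limit (17) is then $p^j$, so $D_m\to1-1/m$. Finally, $\max_i\pi_1(i)\to1/e$ as $p\to0$. This completes the proof of (A).

## 4. Growth of the damping coefficients with the peak number

We now turn to model (3). The idea is to subtract a scaled copy of the solution from its own time shift, so that two successive peaks cancel, and to show that the difference is positive afterwards.

**An auxiliary statement.** Call a solution $w$ of the equations in (3) *admissible* if:

- its components are continuous, piecewise exponential polynomials on $[0,\infty)$;
- $w_s>0$ on $[-\tau,0)$;
- $w_i(0)>0$ for $2\le i\le s$.

To remove the delay, put $W_{i+ls}(x)=w_i(x+l\tau)$ for $1\le i\le s$ and integer $l$. We call $x+l\tau$ the *real time*. With the rates extended periodically,

$$(e^{\lambda_kx}W_k)'=\lambda_ke^{\lambda_kx}W_{k-1}\tag{18}$$

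at positive real times. A *dip* of $W_k$ is a connected component of the set $\{W_k\le0\}$. The pairs $(k,x)$ and $(k+s,x-\tau)$ describe the same point, and we identify dips accordingly.

**Lemma.** *Let $w$ be admissible. Suppose that $W_k(x^\ast)=W_{k-1}(x^\ast)=0$, and that $W_k$ is positive somewhere to the right of $x^\ast$. Then:*

*(i) $W_{k+1}>0$ on $[x^\ast,\infty)$;*

*(ii) $W_{k-1}$ has a dip $[\alpha,x^\ast]$ with $\alpha<x^\ast$ and is negative in its interior, while $W_k>0$ on $[\alpha,\infty)\setminus\{x^\ast\}$.*

*Proof.* By (18), if a dip $C$ of $W_j$ meets a dip $C'$ of $W_{j-1}$, then

$$\sup C\ge\sup C'.\tag{19}$$

Suppose a dip of $W_j$ starts at a positive real time. By (18), $W_{j-1}<0$ immediately before its start. The start therefore lies in a dip of $W_{j-1}$, called the parent, strictly to the right of the parent's start. By (19), a parent has at most one child.

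Going back $s$ generations lowers the real starting time by more than $\tau$. So every dip descends from one that starts at real time $0$, and only $w_1$ can have such a dip. All the dips thus form a single chain $C_1,C_2,\dots$, finite or infinite. Here $C_j$ is a dip of $W_j$ with ends $\alpha_j\le\omega_j\le\infty$, and

$$\alpha_j<\alpha_{j+1}\le\omega_j\le\omega_{j+1}.\tag{20}$$

The dips of $W_j$, from left to right, are the sets $C_{j+ls}+l\tau$. After re-indexing, we may assume $x^\ast\in C_k$. By hypothesis, $\omega_k<\infty$.

For $j\le k$, the dip $C_j$ meets no dip of $W_{j-1}$ other than $C_{j-1}$, where $C_0=\varnothing$. Indeed, the earlier ones end before $\alpha_{j-1}$. The later ones end at $\omega_{j-1+ls}+l\tau>\omega_j$, and are excluded by (19).

It follows by induction that $W_j<0$ in the interior of $C_j$ for $j\le k$. For $j=1$, the function $e^{\lambda_1x}W_1$ strictly increases on $C_1$. For $j\ge2$, the function $e^{\lambda_jx}W_j$ vanishes at both ends of $C_j$, strictly decreases on $[\alpha_j,\omega_{j-1}]$, and strictly increases on $[\omega_{j-1},\omega_j]$. This also shows that $W_j(\omega_{j-1})<0$ unless $C_j$ is a single point.

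The point $x^\ast$ lies in a dip of $W_{k-1}$, which must be $C_{k-1}$. It is a zero of $W_{k-1}$ and exceeds $\alpha_{k-1}$, so $x^\ast=\omega_{k-1}$. Hence $C_k=\{x^\ast\}$, and by (20) the chain ends there.

Every dip of $W_{k+1}$ now ends no later than $x^\ast-\tau$, which gives (i). The other dips of $W_k$ also end no later than $x^\ast-\tau$. By (19) they cannot meet $C_{k-1}$, which gives (ii). ∎

**The chain of peaks.** Define $Y_k$ from $y$ as $W_k$ was defined from $w$. The only peak at real time $0$ is the initial peak of $y_1$. At a local maximum of $Y_k$ at positive real time, one has $Y_{k-1}=Y_k$. (For $s=1$ there is a corner at $t=\tau$, but the derivative jumps upwards there, so it is not a maximum.)

Let $x^\ast$ be a non-initial peak of $Y_k$, of height $M$. Apply the lemma to the admissible solution $M-y$. Let $x^-$ maximize $Y_{k-1}$ on the resulting interval $[\alpha,x^\ast]$, so that $x^-<x^\ast$ and $Y_{k-1}(x^-)>M$.

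Either $x^-$ is the initial peak, or it is an interior local maximum. In the latter case, the lemma applied to $Y_{k-1}(x^-)-y$ shows that the maximum is strict. So $x^-$ is a peak, which we call the predecessor of $x^\ast$. By (ii), $x^\ast$ is the unique maximum point of $Y_k$ on $[x^-,\infty)$, so a peak has at most one successor.

As with the dips, the peaks of all the stages therefore form a single chain $0=x_1<x_2<\cdots$. Its heights $M_k=Y_k(x_k)$ satisfy

$$M_k>M_{k+1}=\max_{x\ge x_k}Y_{k+1}(x).\tag{21}$$

The $m$-th peak of $h$ has height $M_{ms}$. In particular, $D_m<1$.

**Comparison with a time shift.** Suppose that $x_{k+s+1}$ exists. Put

$$T=x_{k+s}-x_k+\tau,\qquad c=M_{k+s}/M_k<1,\qquad w(t)=y(t+T)-c\,y(t).$$

Since $T>\tau$, the solution $w$ is admissible, and $W_k(x_k)=0$. Moreover, $W_k$ is positive somewhere to the right of $x_k$. Otherwise $Y_k(x+T)\le cY_k(x)$ would make $Y_k$ integrable, whereas every stage is passed infinitely often.

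If $k\ge2$, then also $W_{k-1}(x_k)=0$, and (i) gives $W_{k+1}(x_{k+1})>0$. If $k=1$, then $w_1(0)=0$ and $w_1>0$ on $(0,\tau]$. The chain of dips is then the single point $\{0\}$, and the same inequality holds. In both cases, by (21),

$$cM_{k+1}<Y_{k+1}(x_{k+1}+T)=Y_{k+s+1}(x_{k+s}+x_{k+1}-x_k)\le M_{k+s+1}.$$

Thus $M_{k+s}/M_k$ strictly increases with $k$. Since $D_{m+1}=M_{ms+s}/M_{ms}$, statement (B) follows.

## 5. Dependence of the damping on the load

Let $s=1$, and measure time in units of $\tau$. Then $h=au$, where

$$u(t)=\sum_{0\le k\le t}\frac{[a(t-k)]^k}{k!}e^{-a(t-k)},\qquad u'(t)=a[u(t-1)-u(t)].\tag{22}$$

Below, a prime denotes the time derivative, and differential relations are understood away from a discrete set of points.

**Turning points.** There are points $\theta_0=0<\theta_1=1<\theta_2<\cdots$ such that

$$(-1)^ku'>0\ \text{ on }I_k=(\theta_{k-1},\theta_k),\qquad \theta_{k+1}\in J_k:=I_k+1\qquad(k\ge1).\tag{23}$$

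To see this, suppose that $\theta_0,\dots,\theta_k$ have been found and that $(-1)^{k+1}u'>0$ on $(\theta_k,\theta_{k-1}+1]$. For $k=1$, read the last condition as $u'(1+0)>0$.

On $J_k$, the derivative $(e^{at}u')'=ae^{at}u'(t-1)$ has sign $(-1)^k$. So $u'$ has at most one zero there, and that zero is simple. If there were none, $(-1)^{k+1}u$ would strictly increase on $[\theta_k,\theta_k+1]$. Equation (22) would then give $(-1)^{k+1}u'(\theta_k+1)<0$, a contradiction. Taking the zero as $\theta_{k+1}$ completes the induction.

Hence there are infinitely many peaks, with heights $H_j=u(\theta_{2j})$. By the implicit function theorem, they are differentiable in $a$. With $g=\partial u/\partial a$, put

$$\beta_j=-\frac{d\ln H_j}{da}=-\frac{g(\theta_{2j})}{u(\theta_{2j})}.$$

We have to prove that $\beta_0<\beta_1<\beta_2<\cdots$.

**Signs at the turning points.** The function $g$ obeys two equations:

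$$g'=a[g(t-1)-g]+\frac{u'}a,\qquad g'+(1+a)g=\frac{tu'}a-u.\tag{24}$$

The first is the derivative of (22) with respect to $a$. The second holds for each term $v$ of the sum (22) separately, because $a\,\partial v/\partial a=(t-k)v'=[k-a(t-k)]v$.

For $\psi=g+u/(1+a)$, the second equation becomes

$$\big(e^{(1+a)t}\psi\big)'=e^{(1+a)t}\Big(\frac ta+\frac1{1+a}\Big)u'.\tag{25}$$

The function $\psi$ also satisfies the first equation in (24). Eliminating $\psi'$ at a zero of $u'$ gives

$$\psi(\theta_{k+1})=-a\,\psi(\theta_{k+1}-1),\qquad k\ge1.\tag{26}$$

By (25), the function $(-1)^ke^{(1+a)t}\psi$ strictly increases on $I_k$ and strictly decreases on $I_{k+1}$. If it were nonpositive at $\theta_k$, it would be negative both at $\theta_{k+1}$ and at $\theta_{k+1}-1\in I_k$. This contradicts (26). Therefore

$$(-1)^k\psi(\theta_k)>0,\qquad k\ge1.\tag{27}$$

In particular, $\beta_j<1/(1+a)$.

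**Induction over the peaks.** From (22), $H_0=1$ and $H_1=\exp(e^{-a}-1)$. So $\beta_0=0<\beta_1=e^{-a}$. Suppose that $\beta_0<\dots<\beta_j$ for some $j\ge1$, and put $\eta=g+\beta_ju$. Since $\eta<\psi$, the hypothesis and (27) give

$$\eta(\theta_{2i})\ge0\quad(i\le j),\qquad\eta(\theta_{2j})=0,\qquad\eta(\theta_k)<0\quad(k\text{ odd}).\tag{28}$$

Define

$$R=\frac{\eta}{u'},\qquad B=R-\frac ta,\qquad Z(t)=e^{at}\big[u'(t)R(t-1)-\eta(t)\big].$$

The function $Z$ is continuous on each $J_k$. Since $\eta$ satisfies the first equation in (24), differentiation gives, for $t>1$,

$$Z'(t)=e^{at}u'(t)B'(t-1),\qquad B'(t)=ae^{-at}\,\frac{u'(t-1)Z(t)}{u'(t)^2}.\tag{29}$$

On $I_1$ one has $B=-\beta_j/a$, so $B'=0$. Suppose that $k\le2j$ and that $B'\ge0$ on $(0,\theta_{k-1}+1)$, an interval containing $I_k$. By (23) and the first formula in (29), the minimum of $(-1)^kZ$ on $J_k$ is attained at $\theta_{k+1}$. It equals $(-1)^{k+1}e^{a\theta_{k+1}}\eta(\theta_{k+1})$, which is nonnegative by (28). The second formula in (29) then gives $B'\ge0$ on $J_k$. By induction on $k$,

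$$B'\ge0\quad\text{on }(0,\theta_{2j}+1)\supset(0,\theta_{2j+1}).$$

Now let $t\in[\theta_{2j+1},\theta_{2j+2}]$, so that $u'(t)\ge0$ and $t-1\in(\theta_{2j-1},\theta_{2j+1})$. The only zero of $u'$ in the latter interval is $\theta_{2j}$. It is simple, and $\eta$ vanishes there, so $R$ extends continuously across it. Thus $Z$ is continuous and nondecreasing on $[\theta_{2j+1},\theta_{2j+2}]$.

By (28), $Z(\theta_{2j+1})>0$. Hence $Z(\theta_{2j+2})>0$, that is,

$$\eta(\theta_{2j+2})=(\beta_j-\beta_{j+1})H_{j+1}<0.$$

This completes the induction and shows that $d\ln D_{j+2}/da=\beta_j-\beta_{j+1}<0$ for all $j\ge0$.

**Limiting values.** As $a\to0$, the bounds $e^{-at}\le u\le1$ and $\theta_{2j}\le2j$ give $H_j\to1$.

As $a\to\infty$, the difference between $u$ and the $j$-th term of (22) tends to zero uniformly on $[j,j+1]$. Since $\theta_{2j}\ge j$ for all $j$, the counting argument used for (17) gives $H_j\to j^je^{-j}/j!$. The ratios of these limits are (7), and (C) is proved.

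**Numerical values.** At $a=5$, maximizing (22) on $[2,3]$ gives $D_3=(1+X)e^{-X}$, where $X^2=1-2ae^{-a}-e^{-2a}$. Together with $D_2=\exp(e^{-a}-1)$ and (C), this shows that for every $a\ge5$

$$0.367<D_2<0.371,\qquad0.735<D_3<0.749.$$

The examples in [5] have $p\,n_{ref}=20$ and $5$. In the Poisson approximation, the robustness seen there thus holds for all loads from $5$ upwards.

## 6. Comparison with known results

The sum (22) is classical in the theory of counters [1,3]. Deger et al. [4] identified it with the fundamental solution of the delay equation and obtained the response to a step in the input. Formulas (1) and (2), the definition (4), and expressions for $D_2$ and $D_3$ are given in [5].

The value $H_1=\exp(e^{-a}-1)$ is also familiar from Davidson's example in the oscillation problem for regenerative phenomena [6,7]. The limiting heights for a long dead time are simply the maxima of negative binomial and gamma distributions. To our knowledge, the inequalities in (A)–(C), which cover all peaks however strongly they overlap, have not appeared before.

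The proofs use three established ideas.

- The lemma in Section 4 is a Sturm-type statement. For cyclic systems with delay, the general theory of sign changes and double zeros is due to Mallet-Paret and Sell [8] (see also [9]). Oscillation patterns such as (23) are standard in that theory. We gave direct proofs in order to include the first peaks and the discontinuous initial data.
- Comparing a solution with its own time shift, to show that it flattens, goes back to Kolmogorov, Petrovskii and Piskunov [10].
- Inequality (14) is a lattice analogue of the Li–Yau estimate [11], with the peak number in the role of time.

## 7. Discussion

Statement (B) says that the peak heights, measured from zero, are strictly log-convex: $H_j^2<H_{j-1}H_{j+1}$. The function $h$ is a shifted renewal density, so this is a necessary condition on the theoretical autocorrelogram of every model (3). It involves neither the rates nor the number of stages.

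For $s=1$, the response to an upward step of the input rate from equilibrium is a positive constant plus a positive multiple of $h$ ([4], Eq. (15)). Adding a positive constant preserves strict log-convexity, so (6) also holds for that response.

Two examples show the limits of (B). First, it can fail in discrete time. For $p=2/3$, formula (17) gives $H_2\to4/9$, $H_3\to32/81$ and $H_4\to80/243$. So $D_4\to8/9$ and $D_5\to5/6$, and $D_4>D_5$ for every sufficiently long refractory period.

Second, a sum of exponential stages cannot be replaced by an arbitrary recovery time with a log-concave density. Take the recovery time uniform on $[0,1]$ and $\tau>3$. The first three humps of $h$ are then disjoint from each other and from the later ones. Their heights are $1$, $1$ and $3/4$, so their successive ratios decrease.

Statement (C) shows that any single coefficient $D_m$ determines the load of a Poisson process with dead time. The inversion is poorly conditioned at high load, where $D_m$ approaches (7). We have not proved monotonicity with respect to the dead time for $s\ge2$.

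## 8. Conclusion

Three results have been obtained for the damping coefficients of all the peaks. (i) In the Bernoulli scheme, their exact infima are $1/e,\ 2/3,\ 3/4,\ 4/5,\dots$. (ii) In continuous time, with a constant dead time followed by finitely many exponential stages, they strictly increase with the peak number. (iii) For the Poisson process with dead time, each of them strictly decreases with the load, from $1$ to the limit (7).
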